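# Dimension-Free Learning with Adversarially Missing Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A corruption-dependent hypothesis uses a separate linear predictor for each pattern of missing features. Rostamizadeh, Agarwal and Bartlett showed that regret against all such hypotheses is exponential in the dimension. We ask what happens if the comparator gets no credit for being *helped* by the corruption, so that it must also do well when some deleted features are restored. With at most $s$ features deleted adversarially from each example, the minimax regret becomes $\Theta(T^{1-1/(2s+2)})$, with absolute constants and no dependence on the dimension. For a general family of patterns, dimension-free sublinear regret is possible exactly when the family has finite Littlestone dimension. In the batch setting there are three regimes. The excess risk decays polynomially if the Littlestone dimension is finite, polylogarithmically if only the VC dimension is finite, and not at all otherwise.

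## 1 Introduction

Systems that expect to lose measurements are usually built with redundancy. When a sensor fails or part of an image is hidden, the remaining features can often do the work, provided they are reweighted. The right weights depend on which features were lost. The losses may in turn depend on the hidden values, and in high dimension the same pattern may never occur twice.

Rostamizadeh, Agarwal and Bartlett [21] model this with hypotheses that map each pattern to a weight vector. They prove that competing with all such maps costs regret exponential in the dimension, and they then restrict the map to a parametric form. In their lower bound, the pattern serves as the name of one of many unrelated tasks. The comparator therefore relies on the corruption: restoring the deleted features would destroy its performance. A predictor that exploits redundancy has no such weakness.

In this work we keep all maps, but charge the comparator its worst loss over the ways of restoring deleted features. The corruption remains adversarial, and the learner never sees a deleted value. The dimension-free rates after $T$ examples are as follows.

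| Allowed patterns | Online regret | Batch excess risk |
|---|---|---|
| At most $s$ missing features | $\Theta(T^{1-1/(2s+2)})$ | $\Theta(T^{-1/(2s+2)})$ |
| Worst family of Littlestone dimension $s$ | $\tilde\Theta_s(T^{1-1/(4s+2)})$ | $\Theta_s(T^{-1/(4s+2)})$ |
| An infinite nested family (dropout) | $\Theta(T)$ | $\Theta(1/\log T)$ |
| Intervals (occlusion) | $\Theta(T)$ | $1/\sqrt{\log T}$, up to $O(\sqrt{\log\log T})$ |
| Finite VC, infinite Littlestone dimension | $\Theta(T)$ | between the two rows above |
| Infinite VC dimension | $\Theta(T)$ | $\Theta(1)$ |

The dimensions here are those of the *patterns*, viewed as subsets of the features. The predictors are always linear.

Earlier guarantees against unrestricted maps fit each pattern separately and pay for the number of frequent patterns [2, 21]. With $s$ of $d$ features missing, this gives regret of order $\sqrt{\binom{d}{\le s}T}$, which is vacuous until $T\approx(d/s)^s$. Bertsimas et al. [4] share weights through parametric rules or partitions of the patterns. The closest guarantee to ours is that of Hazan, Livni and Mansour [15], who handle adversarial corruption of well-conditioned low-rank data with $d^{O(\log(1/\epsilon))}$ examples. Their assumption is a special case of our setting, and our bounds remove $d$ when few features are missing. Other work trains a single robust predictor on clean data [7, 10], tests on complete inputs after independent erasures [17], or estimates parameters under non-random missingness [5].

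Section 2 sets up the problem. Sections 3 and 4 give the online and batch results and credit the combinatorial tools as they arise. All proofs are in the appendices.

## 2 The Setting

Instances $x$ lie in the unit ball of $\ell_2$, which contains the unit ball of every $\mathbb R^d$. A *pattern* is a finite set $D$ of missing features, that is, the zero set of the corruption vector of [21]. Write $x^D$ for $x$ with the coordinates in $D$ set to zero. The learner sees $D_t$ and $x_t'=x_t^{D_t}$.

Patterns come from a known family $\mathcal D$. For $s\ge1$, let $\mathcal D_s$ be the family of all patterns of size at most $s$. The VC and Littlestone dimensions of $\mathcal D$ are those of a concept class on the set of features. Thus the Littlestone dimension is the optimal mistake bound for guessing, one feature at a time, which features an unknown $D\in\mathcal D$ contains [18].

The loss $\ell(\cdot,y)$ is convex and 1-Lipschitz. The class $\mathcal W$ consists of all maps $w:Y\mapsto w_Y$ from finite sets of features to the unit ball. Using a ball of radius $\rho$ multiplies the regret and risk bounds by $\rho$. Put
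$$\ell_t(w,Y)=\ell(\langle w_Y,x_t^Y\rangle,y_t).$$

### 2.1 Online learning

On round $t$ the learner sees $(x_t',D_t)$, predicts $\hat y_t$, and then sees $y_t$. Its regret is
$$\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{w\in\mathcal W}\sum_{t=1}^T\max_{Y\subseteq D_t}\ell_t(w,Y).\tag{1}$$
The regret of [21] takes $Y=D_t$ in place of the maximum. That regret is already linear for $\mathcal D_1$, as one sees from a constant feature, patterns $D_t=\{t\}$ and random labels. We write $\mathcal R_T(\mathcal D)$ for the minimax expected value of (1).

### 2.2 Batch learning

Here the triples $(x_t,D_t,y_t)$ are i.i.d. from an arbitrary joint law with $\ell(0,y)$ integrable. The benchmark is $\inf_{w\in\mathcal W}\bar L(w)$, where
$$\bar L(w)=\mathbb E\Big[\max_{Y\subseteq D}\ \mathbb E\big[\ell(\langle w_Y,x^Y\rangle,y)\mid D\big]\Big].$$
This is the ordinary risk of $w$ whenever restoring features does not increase its *average* loss within a pattern. We write $\mathcal E_T(\mathcal D)$ for the minimax expected excess risk over this benchmark, given $T$ corrupted examples and a corrupted test instance.

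Both minimax values are taken over the worst admissible loss, and we assume $T\ge2$. Predicting zero shows that $\mathcal R_T\le T$ and $\mathcal E_T\le1$.

### 2.3 When restoring features cannot hurt

**Redundant sensors.** Suppose the complete examples remain separable with margin $\gamma$ after any $s$ features are deleted, with a separator that may depend on the deleted set. For the loss $\max(0,\gamma-y\hat y)$, the comparator term in (1) is zero, however patterns in $\mathcal D_s$ are chosen.

**Low-rank data.** Suppose, as in [15], that the instances lie in a subspace on which $\|x^D\|\ge\kappa\|x\|$ for every pattern $D$ that occurs. The same inequality then holds for all $Y\subseteq D$. Hence every unit linear predictor on the complete data is reproduced exactly by vectors $w_Y$ of norm at most $1/\kappa$. After scaling by $1/\kappa$, our bounds hold against the best linear predictor that sees all features.

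**Data-independent corruption.** If $D$ is independent of $(x,y)$, the best linear risk can only decrease as features are restored. The batch benchmark is then the risk of the best unrestricted map.

## 3 Online Group-Based Algorithms

We begin with what cannot be done. All our lower bounds on $\mathcal R_T$ and $\mathcal E_T$ use the absolute loss and a comparator that predicts the label exactly from every $Y\subseteq D_t$. They therefore hold even when (1) equals the regret of [21].

**Proposition 1.**

(a) $\mathcal R_T(\mathcal D_s)\ge\frac1{11}T^{1-1/(2s+2)}$, already in dimension $22(s+1)T^{1/(s+1)}$.

(b) For all $s$ and $T$, some family of Littlestone dimension at most $s$ has $\mathcal R_T\ge\frac1{4\sqrt s}T^{1-1/(4s+2)}$.

(c) Every family of infinite Littlestone dimension has $\mathcal R_T\ge T/4$.

In (a) and (b), the label is written into the deleted coordinates. If $Y$ determines the pattern, the comparator memorizes the few labels that occur with it. Otherwise it reads the label from the restored features.

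### 3.1 Grouping the rounds

A *grouping* is a partition of the rounds into groups $A$, each with a *core* $Y_A\subseteq\bigcap_{t\in A}D_t$. We run a separate copy of projected online gradient descent on the corrupted examples of each group. After $n$ rounds, a copy has regret at most $3\sqrt n$ against the unit ball [14, Theorem 3.1]. The *cost* of the grouping is
$$C=\sum_A\big(3\sqrt{|A|}+H_A\big),\qquad H_A=\sum_{t\in A}\ \sum_{i\in D_t\setminus Y_A}\big|[w_{Y_A}]_i\,[x_t]_i\big|.$$

**Lemma 1.** For every $w\in\mathcal W$,
$$\sum_t\ell(\hat y_t,y_t)\le\sum_A\sum_{t\in A}\ell_t(w,Y_A)+C.$$
If each feature outside $Y_A$ is missing in at most $\Delta_A$ rounds of $A$, where $\Delta_A\ge1$, then $C\le4\sqrt{T\sum_A\Delta_A}$.

The second claim rests on the fact that a unit vector cannot put much weight on many different features. We therefore want large groups whose patterns overlap little outside the core. Such groups are relaxed sunflowers [8], called daisies in [11].

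### 3.2 Few missing features

A simple rule finds such groups online. Let $\lambda=\lfloor(sT)^{1/(s+1)}\rfloor$, and keep counters $c(Y,i)$, initially zero. On round $t$:

1. Set $Y=\emptyset$.
2. While some $i\in D_t\setminus Y$ has $c(Y,i)=\lambda^{s-|Y|}$, add the least such $i$ to $Y$.
3. Predict and update with the copy of gradient descent for the core $Y$.
4. Increment $c(Y,i)$ for every $i\in D_t\setminus Y$.

Each round takes one gradient step and $O(s^2)$ dictionary operations.

**Theorem 1.** On $\mathcal D_s$, this algorithm has regret at most $7\sqrt s\,T^{1-1/(2s+2)}$. A second deterministic algorithm, which is not efficient, has regret at most $12\,T^{1-1/(2s+2)}$.

The second algorithm competes with a grouping chosen in hindsight. That grouping takes the largest cores first, as in the hypergraph decomposition of Guruswami, Kothari and Manohar [12].

**Corollary 1.** Suppose $|D_t|\le s$, $y_t\in\{\pm1\}$, and some $w\in\mathcal W$ satisfies $y_t\langle w_Y,x_t^Y\rangle\ge\gamma$ for all $t$ and all $Y\subseteq D_t$. For $\gamma\le1/10$, the optimal deterministic mistake bound lies between $(10\gamma)^{-2s-2}$ and $(12/\gamma)^{2s+2}$.

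Each adversarially deleted feature thus multiplies the Perceptron bound by $\Theta(1/\gamma^2)$.

### 3.3 General families of patterns

Patterns can be large and still simple, as when a failed camera removes a whole block of pixels. Together with Proposition 1(c), the next result identifies the families that can be learned online.

**Theorem 2.** If $\mathcal D$ has Littlestone dimension at most $s$, then
$$\mathcal R_T(\mathcal D)=O_s\big(T^{1-1/(4s+2)}\sqrt{\log T}\big).$$

We first find sets of rounds in which every feature is rarely missing or rarely observed. These are the good sets of Malliaris and Shelah [20]. We then split each set into small random groups, so that a rarely observed feature usually belongs to the core.

## 4 Batch Group-Based Algorithms

A batch learner sees all the patterns, including that of the test instance, before it has to choose a grouping.

**Lemma 2.** Let $N=T+1$. Suppose every sequence of $N$ patterns in $\mathcal D$ has a random grouping, depending only on the patterns, such that $\mathbb EC\le\epsilon N$ for all instances and all $w\in\mathcal W$. Then $\mathcal E_T(\mathcal D)\le\epsilon$.

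### 4.1 Upper bounds

**Theorem 3.**

(a) $\mathcal E_T(\mathcal D_s)\le12\,T^{-1/(2s+2)}$, and this is attained in polynomial time.

(b) If $\mathcal D$ has Littlestone dimension at most $s$, then $\mathcal E_T\le8\,T^{-1/(4s+2)}$.

(c) If $\mathcal D$ has VC dimension at most $v$, where $v\ge1$, then $\mathcal E_T\le8/\sqrt\alpha$ for every integer $\alpha\ge1$ with $(60\alpha^3)^{v\alpha}\le T$. In particular, $\mathcal E_T=O\big(\sqrt{v\log\log T/\log T}\big)$.

(d) If $\mathcal D$ is totally ordered by inclusion, then $\mathcal E_T\le20/\lfloor\log_2T\rfloor$.

In (c), large good sets need not exist. We instead refine a random partition repeatedly, and show by an energy-increment argument that the hidden values can harm only a few levels. The use of packing numbers to obtain nearly homogeneous cells follows the regularity lemma of Lovász and Szegedy [19].

### 4.2 Lower bounds and the three regimes

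**Proposition 2.**

(a) $\mathcal E_T(\mathcal D_s)\ge\frac1{11}T^{-1/(2s+2)}$.

(b) For all $s$ and $T$, some family of Littlestone dimension at most $s$ has $\mathcal E_T\ge\frac1{8\sqrt s}T^{-1/(4s+2)}$.

(c) Every family of infinite Littlestone dimension has $\mathcal E_T\ge1/(2\log_2T+8)$.

(d) The family of intervals, which has VC dimension 2, has $\mathcal E_T\ge1/\sqrt{8\log_2T+24}$.

(e) Every family of infinite VC dimension has $\mathcal E_T\ge1/8$.

The rate $1/\log T$ in (c) and in Theorem 3(d) reflects the known logarithmic margin of threshold functions [9]. Combining the two results gives the classification.

**Corollary 2.** Every family $\mathcal D$ falls into exactly one of three cases.

1. Its Littlestone dimension is finite, and $\mathcal E_T=O(T^{-c})$ for some $c>0$.
2. Only its VC dimension is finite, and $\mathcal E_T$ is both $\Omega(1/\log T)$ and $O(\sqrt{\log\log T/\log T})$.
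3. Its VC dimension is infinite, and $\mathcal E_T\ge1/8$ for all $T$.

## 5 Conclusion

Once the comparator cannot profit from the corruption, unrestricted corruption-dependent hypotheses can be learned at dimension-free rates determined by the combinatorics of the patterns. In this sense dropout is exponentially harder than a fixed number of arbitrary failures.

Our lower bounds use data-dependent corruption and say nothing about features missing completely at random. Propositions 1(c) and 2(e) use exponentially many features in $T$, while the other constructions use polynomially many.

Several gaps remain: the factor $\sqrt s$ for efficient online learning, the factor $\sqrt{\log T}$ in Theorem 2, the dependence of the constants on the Littlestone dimension, and the factor $\sqrt{\log\log T}$ in Theorem 3(c).

## A Standard Facts

**(F1)** For $0<\delta\le1$, we have $\sum_{j\le\delta n}\binom nj\le\delta^{-\delta n}(1+\delta)^n\le(e/\delta)^{\delta n}$.

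**(F2)** Given $K$ experts that predict in $[-1,1]$, the exponentially weighted average has regret at most $\sqrt{2T\ln K}$ for our losses [6, Theorem 2.2].

**(F3)** If membership of a feature splits a family of finite Littlestone dimension into two nonempty parts, one part has strictly smaller Littlestone dimension [18].

**(F4)** A *ladder* of length $n$ consists of features $f_1,\dots,f_n$ and patterns $E_1,\dots,E_n$ with $f_a\in E_b$ if and only if $a\le b$. By results of Shelah and Hodges, the Littlestone dimension and the greatest ladder length are each bounded by a function of the other [1, Theorem 3].

**(F5)** For a class of Littlestone dimension $s^*$, there are at most $(T+1)^{s^*}$ online rules with the following property. For every concept and every sequence of $T$ points, some rule outputs the concept's value on each point as it arrives, using only the points seen so far [3].

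**(F6)** Let $\mathcal D$ have VC dimension at most $v$, let $\mu$ be a probability measure on features, and let $0<\delta\le1$. A set of patterns with pairwise distances $\mu(D\triangle D')>\delta$ has size at most $e(v+1)(2e/\delta)^v$ [13].

## B Proof of Proposition 1

We identify each feature with its basis vector. Call $M$ items $(x_n',D_n)$ *$\gamma$-shattered* if, for every $\sigma\in\{\pm1\}^M$, there are $w\in\mathcal W$ and instances $x_n$ with $x_n^{D_n}=x_n'$ such that
$$\langle w_Y,x_n^Y\rangle=\gamma\sigma_n\quad\text{for all $n$ and all }Y\subseteq D_n.\tag{2}$$
Only the sets $Y$ contained in some $D_n$ need to be considered. If $M\ge T$, then
$$\mathcal R_T\ge\gamma T,\qquad\mathcal E_T\ge\gamma(1-T/M).\tag{3}$$

To see this, draw $\sigma$ uniformly and use the labels $\gamma\sigma_n$ with the absolute loss. The comparator has zero loss. The sign of an unseen item is independent of what the learner has observed, so the learner's expected loss on it is at least $\gamma$. Online, present $T$ distinct items. In the batch setting, sample items uniformly, so that the test item is unseen with probability at least $1-T/M$.

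**Part (a).** We use a multilevel code in the style of [16]. Let $B=2^J$. For $l=1,\dots,J$, let $C_l\subseteq\{0,1\}^s$ be a maximal code with pairwise distances greater than $s2^{-l}$. By maximality and (F1),
$$|C_l|\ge2^s(e2^l)^{-s2^{-l}}.$$
Consider the $s\times J$ binary matrices whose $l$th column lies in $C_l$ for every $l$. Since $\sum_l2^{-l}\le1$ and $\sum_ll2^{-l}\le2$, there are at least $(B/4e)^s$ of them.

The features are $[s]\times\{0,1\}^J$, together with $u_1,\dots,u_B$. Each matrix gives the pattern $D=\{(j,\text{row }j):j\in[s]\}$. The items are the pairs $(D,k)$ with $k\in[B]$, and their instances are
$$x_{D,k}=\frac{u_k}{\sqrt2}+\frac{\sigma_{D,k}}{\sqrt{2s}}\mathbf 1_D.$$
We verify (2) with $\gamma=1/(2\sqrt B)$.

If $Y$ lies in exactly one pattern $D$, take $w_Y=\sqrt2\gamma\sum_k\sigma_{D,k}u_k$, which has squared norm $1/2$.

Otherwise, let $r=s-|Y|\ge1$ and $l_0=\lfloor\log_2(s/r)\rfloor$. The matrices whose patterns contain $Y$ agree outside $r$ rows. They therefore agree in every column $l\le l_0$, and $l_0<J$ because there are at least two of them. Each of the $r$ free rows takes at most $2^{J-l_0}\le2Br/s$ values. Hence $U=\bigcup_{D\supseteq Y}(D\setminus Y)$ has size at most $2Br^2/s$. Every $D\supseteq Y$ meets $U$ in exactly $r$ features, so
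$$w_Y=\frac{\gamma\sqrt{2s}}{r}\mathbf 1_U$$
satisfies (2). Its squared norm is at most $4B\gamma^2=1$.

Choose $B\in[4eT^{1/(s+1)},8eT^{1/(s+1)})$. Then $M\ge B(B/4e)^s\ge4eT$ and $\gamma\ge T^{-1/(2s+2)}/\sqrt{32e}$. The dimension is $(s+1)B$. Now (3) proves part (a) of both propositions.

**Part (b).** Let $B=\lceil(2T)^{1/(2s+1)}\rceil$. Take features $u_k$ for $k\in[B]$, and $f_{j,b},g_{j,b}$ for $j\in[s]$ and $b\in[B^2]$. A word $c\in[B^2]^s$ gives the pattern
$$D_c=\{f_{j,c_j}:j\in[s]\}\cup\{g_{j,b}:j\in[s],\ b\ne c_j\}.$$
To guess an unknown pattern, declare the features $f_{j,b}$ observed and the features $g_{j,b}$ missing until $c_j$ is known. Each mistake reveals a new letter, so the Littlestone dimension is at most $s$.

There are $B^{2s+1}\ge2T$ items $(c,k)$, with instances
$$x_{c,k}=\frac{u_k}{\sqrt3}+\frac{\sigma_{c,k}}{\sqrt{3s}}\sum_j\Big(f_{j,c_j}+\frac1B\sum_{b\ne c_j}g_{j,b}\Big).$$
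Let $\gamma=1/\sqrt{6sB}$. If $Y$ lies in just one pattern $D_c$, take $w_Y=\sqrt3\gamma\sum_k\sigma_{c,k}u_k$.

Otherwise, in some position $j$ the words with $Y\subseteq D_c$ take a set $S$ of at least two values. For $b\in S$, neither $f_{j,b}$ nor $g_{j,b}$ lies in $Y$. Take
$$w_Y=\gamma\sqrt{3s}\sum_{b\in S}f_{j,b}\quad\text{if }|S|\le B,\qquad w_Y=\frac{\gamma\sqrt{3s}\,B}{|S|-1}\sum_{b\in S}g_{j,b}\quad\text{if }|S|>B.$$
In each case (2) holds and $\|w_Y\|^2\le6sB\gamma^2=1$. Since $\gamma\ge T^{-1/(4s+2)}/(4\sqrt s)$, inequality (3) proves part (b) of both propositions.

**Part (c).** Let $u$ be a feature that is always observed, and let $f$ be another feature. Give a pattern $D$ the sign $\sigma=1$ if $f\in D$, and $\sigma=-1$ otherwise. Define
$$x=\frac{u+\mathbf 1\{f\in D\}f}{\sqrt2},\qquad w_Y=\begin{cases}\sqrt2\,u/4&\text{if }f\in Y,\\ \sqrt2\,(2f-u)/4&\text{if }f\notin Y.\end{cases}\tag{4}$$
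Then $x^D=u/\sqrt2$ and $\|w_Y\|\le1$. Moreover $\langle w_Y,x^Y\rangle=\sigma/4$ for all $Y\subseteq D$.

By (F4), there is a ladder of length $2^T+1$. Let $u$ be its last feature, and let $f=f_a$ with $a$ uniform in $[2^T]$. Present the patterns $E_b$ that a binary search for $a$ would query, with labels $\sigma_t/4$. Each pattern is determined by the earlier signs, and each new sign is uniform given them. The learner loses at least $1/4$ per round in expectation, while the comparator loses nothing. ∎

## C Proof of Lemma 1

Compare the copy of gradient descent for $A$ with the fixed vector $w_{Y_A}$. The predictions $\langle w_{Y_A},x_t'\rangle$ and $\langle w_{Y_A},x_t^{Y_A}\rangle$ differ only in the terms indexed by $D_t\setminus Y_A$. The first claim follows because the loss is 1-Lipschitz.

Let $h_t$ be the vector with entries $h_{t,i}=|[x_t-x_t']_i|$. It is supported on $D_t$ and has norm at most 1. By Cauchy–Schwarz,
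$$H_A\le\Big\|\Big(\sum_{t\in A}h_t\Big)^{Y_A}\Big\|.\tag{5}$$
Under the stated condition, each coordinate on the right is a sum of at most $\Delta_A$ nonzero terms. Hence $H_A^2\le\Delta_A|A|$, and
$$C\le4\sum_A\sqrt{\Delta_A|A|}\le4\sqrt{T\textstyle\sum_A\Delta_A}.\qquad∎$$

## D Proofs of Theorem 1 and Corollary 1

**The counter algorithm.** Call $c(Y,i)$ *full* if it equals $\lambda^{s-|Y|}$. A full counter is never incremented, so Lemma 1 applies with $\Delta_A=\lambda^{s-|Y_A|}$.

Every nonempty core in use has the form $Y\cup\{i\}$ for some full counter $c(Y,i)$. If the core $Y$ receives $n_Y$ rounds, it has at most $sn_Y/\lambda^{s-|Y|}$ full counters. Therefore
$$\sum_A\Delta_A\le\lambda^s+\sum_Y\frac{sn_Y}{\lambda}=\lambda^s+\frac{sT}\lambda\le3(sT)^{s/(s+1)}.$$
Lemma 1 gives the first bound.

**A grouping in hindsight.** If $T<2^s$, predicting zero meets the second bound. Otherwise, redefine
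$$\lambda=\Big(\frac T{s+1}\Big)^{1/(s+1)}\ge1,\qquad\theta_j=T\lambda^{-j},\qquad m=\theta_s=(s+1)\lambda.$$
Call a nonempty set $Y$ *frequent at $t$* if $Y\subseteq D_t$ and more than $m$ of the patterns $D_1,\dots,D_t$ contain $Y$.

Visit the nonempty subsets of the patterns in order of decreasing size, breaking ties lexicographically. If $Y$ is frequent at $\theta_{|Y|}$ or more unassigned rounds, *select* $Y$ and make all those rounds a group with core $Y$. The rounds left at the end form a group with empty core.

After its visit, $Y$ lies in the patterns of at most $\theta_{|Y|}+m\le2\theta_{|Y|}$ unassigned rounds. For $i\notin Y_A$, the set $Y_A\cup\{i\}$ either was visited before $A$ was formed or lies in no pattern. We may thus take $\Delta_A=2\theta_{|Y_A|}/\lambda\ge1$.

Selected cores satisfy $\theta_{|Y_A|}\le|A|$, and $\theta_0=T$. So $\sum_A\Delta_A\le4T/\lambda$, and
$$C\le8T/\sqrt\lambda.\tag{6}$$

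**Tracking this grouping online.** At most $2^sT/m$ sets ever become frequent. Number them in the order in which they do so, breaking ties lexicographically. This numbering is available online.

An expert is a collection of at most $T/m$ numbers from $\{1,\dots,\lfloor2^sT/m\rfloor\}$. It assigns round $t$ to the first set, in the visiting order, that is frequent at $t$ and whose number is in its collection. If there is none, it uses $\emptyset$. Each expert runs its own copies of gradient descent.

At most $T/m$ sets are selected, so some expert reproduces the grouping above. As in (F1), the number $K$ of experts is at most $(e2^s)^{T/m}$. Hence $\ln K\le(s+1)T/m=T/\lambda$. By (F2) and (6), the regret is at most
$$(8+\sqrt2)(s+1)^{1/(2s+2)}\,T^{1-1/(2s+2)}\le12\,T^{1-1/(2s+2)},$$
where we used $(s+1)^{1/(2s+2)}\le e^{1/(2e)}<1.21$.

**The corollary.** Run the second algorithm with the loss $\max(0,\gamma-y\hat y)$ and horizon $T=\lfloor(12/\gamma)^{2s+2}\rfloor+1$. Predict the sign of $\hat y$, and discard every round without a mistake. Making $T$ mistakes would imply $\gamma T\le12T^{1-1/(2s+2)}$, which is false.

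For the lower bound, use the construction of Appendix B(a) with $B$ a power of two in $(1/(8\gamma^2),1/(4\gamma^2)]$. It shatters at least $(10\gamma)^{-2s-2}$ items with margin at least $\gamma$. Label each item against the learner's prediction. ∎

## E Proof of Theorem 2

**Random splitting.** Fix a set $G$ of rounds and a number $\alpha\ge1$. Let $q_i$ be the fraction of rounds in $G$ on which feature $i$ is observed, and let $\bar h_i$ be the average of $h_{t,i}$ over $G$. Put
$$\phi_i=\min(1,\alpha q_i),\qquad V(G)=\sum_i\phi_i\bar h_i^2.$$
Send each round of $G$ independently and uniformly to one of $k=\lceil|G|/\alpha\rceil$ groups. The core of a nonempty group is the intersection of its patterns. We claim that the expected total cost of these groups is at most
$$4\sqrt{k|G|}+|G|\sqrt{V(G)}.\tag{7}$$

Fix one group $A$, whose expected size is $a=|G|/k\le\alpha$. By (5),
$$\mathbb EH_A^2\le\sum_i\sum_{t,t'\in G}h_{t,i}h_{t',i}\Pr(t,t'\in A,\ i\notin Y_A).$$
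The terms with $t=t'$ sum to at most $a$. In a nonzero term with $t\ne t'$, feature $i$ is missing on both rounds. The event $i\notin Y_A$ then requires one of the $q_i|G|$ other rounds that observe $i$ to join $A$. The probability in that term is therefore at most $\phi_i/k^2$.

It follows that $\mathbb EH_A^2\le a+a^2V(G)$. By Jensen's inequality, the expected cost of $A$ is at most $4\sqrt a+a\sqrt{V(G)}$. Summing over the $k$ groups proves (7).

**A grouping in hindsight.** Suppose $n$ rounds are unassigned. Let $G$ be the set of them, and let $\alpha=n^{1/(2s+1)}$. While some feature has $\min(q_i,1-q_i)>\alpha^{-2}$, split $G$ by that feature and keep a part whose patterns have smaller Littlestone dimension, using (F3). This stops within $s$ steps, so the final set has $|G|\ge n\alpha^{-2s}=\alpha$.

Every feature now satisfies one of two conditions.

- If $q_i\le\alpha^{-2}$, then $\phi_i\le1/\alpha$.
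- If $1-q_i\le\alpha^{-2}$, then by Cauchy–Schwarz $\bar h_i^2$ is at most $\alpha^{-2}$ times the average of $h_{t,i}^2$ over $G$.

Hence $V(G)\le1/\alpha$. Split $G$ at random. Since $k\le2|G|/\alpha$, the expected cost is at most $(4\sqrt2+1)|G|/\sqrt\alpha$ by (7).

Remove $G$ and repeat. Summing over the removed sets gives
$$\mathbb EC\le(4\sqrt2+1)\sum_{n=1}^Tn^{-1/(4s+2)}\le8\,T^{1-1/(4s+2)}.\tag{8}$$
Each removed set has $|G|/\alpha\ge1$, so their number is at most
$$\sum_{n=1}^Tn^{-1/(2s+1)}\le\tfrac32T^{2s/(2s+1)}=:Q.$$

**Tracking this grouping online.** The grouping is described by a list of at most $Q$ entries. An entry consists of an integer $k\le T$ and at most $s$ tests of the form $i\in D_t$ or $i\notin D_t$. A round goes to the first entry whose tests it passes, and then to a random one of that entry's $k$ groups. Prediction does not require knowing the cores.

Regard the features as concepts on the domain $\mathcal D$. Ladders are symmetric in features and patterns, up to reversing the order. By (F4), this dual class therefore has Littlestone dimension $s^*$ bounded in terms of $s$. By (F5), each test can be simulated online by one of at most $2(T+1)^{s^*}$ rules.

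Take as experts all such lists built from these rules. An expert predicts zero if no entry applies. The number $K$ of experts satisfies $\ln K=O_s(Q\log T)$. Replace each expert's prediction by its mean over the random splitting. This makes the expert deterministic, and by convexity its loss is at most its former expected loss.

By Lemma 1 and (8), some expert has regret at most $8T^{1-1/(4s+2)}$. Aggregating with (F2) adds $O_s(\sqrt{TQ\log T})$, which is the stated bound. ∎

## F Proofs of Lemma 2 and Theorem 3

**Lemma 2.** Insert the test example at a uniformly random position among the training examples. Draw the grouping from the $N$ patterns, and run gradient descent in order until the test example is reached. The $N$ examples are i.i.d. and independent of the test position. The expected test loss is therefore $N^{-1}\mathbb E\sum_t\ell(\hat y_t,y_t)$.

Given all the patterns and the grouping, $(x_t,y_t)$ has its conditional law given $D_t$. The core $Y$ of the group of $t$ lies in $D_t$, so $\mathbb E\ell_t(w,Y)\le\bar L(w)$. Lemma 1 completes the proof.

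**Parts (a) and (b).** Apply Lemma 2 to (6) and (8), with $N$ in place of $T$. In (a), predicting zero suffices when $T<2^s$. Otherwise the grouping visits at most $2^sN\le N^2$ sets, so it takes polynomial time.

**Part (c).** Let $\eta=\alpha^{-3}$ and $b=(60/\eta)^v$. We first show that every set $G$ of rounds has a random partition into at most $b$ cells, depending only on the patterns, such that
$$\mathbb E\big[\mathbf 1\{i\in D_t\}\,q_i'\big]\le\eta\quad\text{for every feature }i.\tag{9}$$
Here $t$ is uniform in $G$, and $G'$ is the cell that contains $t$. Primes denote the quantities of Appendix E computed in $G'$.

There are finitely many partitions, and only finitely many features are missing in $G$. By the minimax theorem, it suffices to find, for each distribution $\mu$ on features, one partition that satisfies (9) on average over $i\sim\mu$.

Among the patterns of $G$, take a maximal set with pairwise $\mu$-distances greater than $\eta/2$. By (F6), its size is at most $e(v+1)(4e/\eta)^v\le b$. Assign each round to a member within distance $\eta/2$ of its pattern. The cells then have diameter at most $\eta$. The averaged left side of (9) equals $\mathbb E\mu(D_t\setminus D_{t'})$ for $t'$ uniform in $G'$, and so is at most $\eta$. This proves (9).

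Next, define the potential
$$W(G)=\sum_i(1-\phi_i)\bar h_i^2\in[0,1].$$
Since $1-\phi_i'\ge(1-\phi_i')^2$, Jensen's inequality gives
$$\mathbb E\big[(1-\phi_i')(\bar h_i')^2\big]\ge\big(\bar h_i-\mathbb E[\phi_i'h_{t,i}]\big)^2\ge\bar h_i^2-2\bar h_i\,\mathbb E[\phi_i'h_{t,i}].$$
We have $(\phi_i')^2\le\alpha q_i'$, and $h_{t,i}=0$ unless $i\in D_t$. By Cauchy–Schwarz and (9),
$$\mathbb E[\phi_i'h_{t,i}]\le\sqrt{\alpha\eta\,\mathbb Eh_{t,i}^2}=\frac1\alpha\sqrt{\mathbb Eh_{t,i}^2}.$$
Also $\bar h_i\le\sqrt{\mathbb Eh_{t,i}^2}$ and $\sum_i\bar h_i^2=W(G)+V(G)$. Summing over $i$ yields
$$\mathbb EW(G')\ge W(G)+V(G)-2/\alpha.\tag{10}$$

Start from the set of all $N$ rounds and refine every cell in this way, $\alpha$ times in succession. Let $G_l$ be the level-$l$ cell of a uniformly random round. Telescoping (10) gives
$$\sum_{l=0}^{\alpha-1}\mathbb EV(G_l)\le3.$$

Now choose $l$ uniformly from $\{0,\dots,\alpha-1\}$, and split each level-$l$ cell at random as in Appendix E. Since $N\ge b^\alpha$ and $b\ge\alpha$, the number of groups is at most $N/\alpha+b^{\alpha-1}\le2N/\alpha$. By (7), Cauchy–Schwarz and Jensen's inequality,
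$$\mathbb EC\le4\sqrt{2N^2/\alpha}+N\sqrt{3/\alpha}\le8N/\sqrt\alpha.$$
Lemma 2 gives the first claim. For the second, take $\alpha=\lfloor\ln T/(v\ln(60\ln^3T))\rfloor$, and predict zero if this number vanishes.

**Part (d).** For the purpose of defining the groups, renumber the rounds so that $D_1\subseteq\dots\subseteq D_N$. Let $J=\lfloor\log_2N\rfloor$. Draw $l$ uniformly from $[J]$, and then $\xi$ uniformly from $[2^l]$. Rounds before $\xi$ form singleton groups. Cut the remaining rounds into consecutive intervals of length $2^l$, the last possibly shorter. The core of a group is its first pattern.

Each singleton costs 3, and their expected number is at most $N/J$. There are at most $2N/2^l$ intervals. Their terms $3\sqrt{|A|}$ thus have expected sum at most
$$\frac{3\sqrt2N}J\sum_{l\ge1}2^{-l/2}\le\frac{10.3N}J.$$

For $\tau<t$, the probability that $t$ lies in an interval starting at $\tau$ is at most $J^{-1}\sum_{l:\,2^l>t-\tau}2^{-l}\le2/(J(t-\tau))$. For a feature $i$ that is ever missing, let $n_i$ be the first index at which this happens. Then
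$$\mathbb E\sum_AH_A\le\frac2J\sum_i\ \sum_{\tau<n_i\le t}\frac{|[w_{D_\tau}]_i|\,|[x_t]_i|}{t-\tau}.$$
Hilbert's inequality states that $\sum_{j,k\ge0}a_jb_k/(j+k+1)\le\pi\|a\|\|b\|$. Apply it for each $i$ with $j=n_i-1-\tau$ and $k=t-n_i$, and then apply Cauchy–Schwarz over $i$. The right side is at most $2\pi N/J$. Altogether $\mathbb EC\le20N/J$, and Lemma 2 applies. ∎

## G Proof of Proposition 2

Parts (a) and (b) were proved in Appendix B. For the others, let $J=\lceil\log_2(2T)\rceil\le\log_2T+2$ and $M=2^J$. By (3), any $M$ items that are $\gamma$-shattered give $\mathcal E_T\ge\gamma/2$.

**Part (c).** By (F4), take a ladder of length $M(M+1)$, and put $D_n=E_{nM}$ for $n\in[M]$. For each $n\in[M+1]$, the ladder has $M$ features that lie in $D_{n'}$ exactly when $n'\ge n$. We can therefore choose distinct features of two kinds:

- features $u_1,\dots,u_M$ that are never missing;
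- for each dyadic interval $I\subseteq[M]$, a feature $f_I$ that lies in $D_n$ exactly when $n\ge\min I$.

With $\beta=(J+2)^{-1/2}$, let
$$x_n=\beta\Big(u_n+\sigma_n\sum_{I\ni n}f_I\Big).$$
Given $Y$, let $\tau$ be the least index with $Y\subseteq D_\tau$. Partition $\{\tau+1,\dots,M\}$ into a collection $\mathcal I$ of at most $J$ dyadic intervals, and take
$$w_Y=\beta\Big(\sigma_\tau u_\tau+\sum_{I\in\mathcal I}f_I\Big).$$
This vector has norm at most 1 and vanishes on $D_\tau\supseteq Y$. Its inner product with $x_n$ is $\beta^2\sigma_n$ for every $n\ge\tau$. So (2) holds with $\gamma=1/(J+2)$.

**Part (d).** Let $D_n=\{n+1,\dots,n+M\}$ for $0\le n<M$. The feature $u=2M$ is never missing. For $1\le m<M$, the pattern $D_n$ contains exactly one of the features $m$ and $M+m$, namely the first if $n<m$ and the second otherwise.

For a dyadic interval $I\subseteq\{0,\dots,M-1\}$ of length at least 2, let $m$ be the first element of its right half, and put $P_I=\{m,M+m\}$. These pairs are disjoint. Let
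$$x_n=\frac1{\sqrt{J+1}}\Big(u+\sigma_n\sum_{I\ni n,\ |I|\ge2}\mathbf 1_{P_I\cap D_n}\Big).$$
If $Y$ lies in just one pattern $D_n$, take $w_Y=\sigma_nu/\sqrt2$. Otherwise, let $I$ be the smallest dyadic interval containing $\{n:Y\subseteq D_n\}$. This set meets both halves of $I$, so $P_I$ is disjoint from $Y$. Take $w_Y=\mathbf 1_{P_I}/\sqrt2$. Then (2) holds with $\gamma=1/\sqrt{2J+2}$.

**Part (e).** Take $2^M+1$ features that $\mathcal D$ shatters in the VC sense. Name them $u$ and $f_\sigma$, for $\sigma\in\{\pm1\}^M$. Choose patterns $D_1,\dots,D_M$ that avoid $u$ and satisfy $f_\sigma\in D_n$ exactly when $\sigma_n=1$. Construction (4) with $f=f_\sigma$ shows that the items $(u/\sqrt2,D_n)$ are $\frac14$-shattered. ∎
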